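# Designs Are Not Enough: The Minimax Rate of Order Averaging for Readers of Bounded Precedence Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Order averaging estimates a language model's mean prediction over all $K!$ arrangements of a list from $m$ forward passes. The usual approach fixes the orders and their weights in advance. We determine what this loses for *readers of precedence order $t$*: probability-valued readouts that are sums of terms, each depending on the relative order of at most $t$ items. Fix $t\ge4$, put $s=\lfloor t/2\rfloor$, and let $m\le c_tK^s$. With noise-free passes, the minimax Brier excess over all methods is $\Theta(m^{-1-1/s})$, and an adaptive method attains it. The constants depend only on $t$. Every fixed design has worst-case excess $\Omega(m^{-1})$, even with randomization and signed weights. Independent random orders with the best post-processing achieve $m^{-1-1/t}$, up to a factor $(\log K)^{1/t}$. The same statements hold for $t=3$, with an extra factor $\log m$ in the adaptive upper bound. For arbitrary readers, we give an unbiased estimator that is within a constant factor of Monte Carlo and improves on it near the class. The adaptive rate also holds for the mean of a bounded polynomial of degree $t\ge4$ on the Boolean cube.

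## 1 Introduction

A language model's prediction can change when its options are rearranged (Zheng et al., 2024). Averaging over every arrangement removes this dependence but takes $K!$ passes. Yuan and Yuan (2026) analyze cheaper substitutes, including rotations, reversal pairs and Williams squares, and compute which order effects each one leaves behind.

Their comparison raises a broader question: **how close to the exhaustive average can any method get with $m$ passes?** A design is only one kind of method. It chooses its orders before seeing any output, and it combines the outputs linearly.

We answer the question for the hierarchy that begins with their precedence modes. Effects of two items' relative order, including all precedence cycles, are canceled by one reversal pair. At three items we meet effects that reversal preserves, such as whether one option lies between two others. From that point on, no design beats the Monte Carlo rate on long lists.

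Other methods do, because the readout is a probability vector. An $L^2$ spectral analysis does not use this constraint. For readers of fixed precedence order, it forces all but $O(1/k)$ of the order energy onto the relative order of $k$ items, however long the list is. A design cannot know which items these are. An adaptive method can find them and average over their orders exactly, at roughly the square root of the cost of learning their effect.

Our contributions, for fixed $t\ge3$ and $s=\lfloor t/2\rfloor$, are:

- **The minimax rate.** For $m\le c_tK^s$, the optimal worst-case Brier excess on readers of order $t$ is $\Theta(m^{-1-1/s})$, up to a logarithm when $t=3$. The lower bound covers all randomized adaptive methods (Theorem 1).
- **A separation from every design.** In the same range, weighted designs achieve only $\Theta(1/m)$ (Theorem 2).
- **The value of post-processing.** With independent random orders the optimal exponent is $1+1/t$, up to a logarithm of $K$. The estimator has a guarantee for every reader (Theorem 3).
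- **Structure.** We prove a junta approximation theorem for bounded functions of fixed precedence order (Proposition 1), and transfer the minimax rate to the Boolean cube for $t\ge4$ (Corollary B).

Complete proofs are in Appendix A.

## 2 Theory: What Each Method Can Reach

### 2.1 Orders, readouts, and methods

A readout is a map $f:S_K\to\Delta^{d-1}$, where $d\ge2$ is the number of labels. Its exhaustive average is $\mu=\mathbb E_\pi f(\pi)$, and its order energy is $E_{\rm tot}=\mathbb E_\pi\|f(\pi)-\mu\|^2\le1$. Write $\pi|_T$ for the relative order of the items in $T$.

The class $\mathcal R_t$ of **readers of precedence order $t$** consists of the readouts

$$f(\pi)=\sum_{|T|\le t}f^T(\pi|_T).$$

The terms $f^T$ are arbitrary vector-valued functions. Only their sum must lie in the simplex. Order two gives the gradient and curl modes of Yuan and Yuan. Order $t$ also allows slot effects that are polynomials of degree less than $t$, since an item's slot is the number of its predecessors.

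A *method* observes $f$ exactly at no more than $m$ orders and returns $\hat\mu$. It may be randomized and adaptive. Its loss is

$$\mathrm{BrierEx}=\mathbb E\|\hat\mu-\mu\|^2 .$$

We compare the minimax value $\inf\sup_{f\in\mathcal R_t}\mathrm{BrierEx}$ over three families.

- $R^{\rm all}$ allows every method.
- $R^{\rm des}$ allows *weighted designs* $\hat\mu=\sum_{j\le m}w_jf(\pi_j)$. The orders and real weights have any joint law that does not depend on $f$. This includes all anchored designs of Yuan and Yuan.
- $R^{\rm iid}$ allows any estimator based on $m$ independent uniform orders.

Throughout, $t\ge3$ and $s=\lfloor t/2\rfloor$. Positive constants $c,C$ depend only on $t$ and may change between lines.

| Methods | Minimax Brier excess | Power at $t=4$ |
|---|---|---|
| Weighted designs | $\Theta(m^{-1})$ | $m^{-1}$ |
| Random orders, any estimator | $m^{-1-1/t}$, up to $C(\log K)^{1/t}$ | $m^{-5/4}$ |
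| All methods | $\Theta(m^{-1-1/s})$ | $m^{-3/2}$ |

**Table 1.** Rates on $\mathcal R_t$ for fixed $t\ge4$ and $1\le m\le cK^s$.

### 2.2 Few items carry the order energy

For a set $J$ of items, let

$$V(J)=\mathbb E\big\|f(\pi)-\mathbb E[f(\pi)\mid \pi|_J]\big\|^2 .$$

This is the energy that the relative order of $J$ leaves unexplained.

**Proposition 1 (Few items matter).** *For every $f\in\mathcal R_t$ and $k\ge1$, some set $J$ of at most $k$ items has $V(J)\le C/k$.*

*Idea.* Offer each item a choice of two random locations. The readout becomes a bounded polynomial of degree $t$ in these choices, so its linear coefficients are summable. Those coefficients measure the items' influences.

### 2.3 The minimax rate

**Theorem 1 (All methods).** *For all $K$, $d$ and $m$, there is an adaptive method that is unbiased on $\mathcal R_t$ and satisfies*

$$\sup_{f\in\mathcal R_t}\mathrm{BrierEx}\le
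\begin{cases}C\,m^{-1-1/s},&t\ge4,\\ C\,m^{-2}\log 2m,&t=3.\end{cases}$$

*Conversely, if $1\le m\le cK^s$, then $R^{\rm all}\ge c\,m^{-1-1/s}$.*

*Idea.* The method has three steps.

1. **Find** a set $J$ of $O(k)$ items with $\mathbb EV(J)=O(1/k)$.
2. **Integrate a surrogate.** In one random order, attach every other item to the nearest preceding member of $J$. Rearranging these blocks defines a reader of order $t$ on $J$. Its mean can be computed exactly in $O(k^s)$ passes.
3. **Correct** the surrogate's mean by sampling its difference from $f$.

The resulting error is $O(1/(km))$, and for $t\ge4$ we can afford $k\asymp m^{1/s}$. For the converse, a random reader on $O(m^{1/s})$ items has a mean that no $m$ observations determine more accurately.

The restriction on $m$ in the converse is needed. Once $m\ge CK^s$, the exact rule of step 2 applies to the whole list.

**Theorem 2 (Weighted designs).** *If $1\le m\le cK^s$, then $c/m\le R^{\rm des}\le1/m$. The lower bound holds even for one-hot readers that depend on at most $t$ items.*

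*Idea.* A design estimates a moment matrix of high rank by a matrix of rank at most $m$.

**Corollary A (Cost of fidelity).** *Let $t\ge4$. As $\varepsilon\to0$, guaranteeing $\mathrm{BrierEx}\le\varepsilon^2$ on $\mathcal R_t$ for every $K$ takes $\Theta(\varepsilon^{-2s/(s+1)})$ passes. Weighted designs take $\Theta(\varepsilon^{-2})$. At rotation's budget $m=K$, for large $K$, the respective minimax errors are $\Theta(K^{-1-1/s})$ and $\Theta(K^{-1})$.*

### 2.4 Random orders and arbitrary readers

A real readout need not lie in $\mathcal R_t$. Measure its distance from the class by

$$\eta_t(f)=\min_{g\in\mathcal R_t}\mathbb E_\pi\|f(\pi)-g(\pi)\|^2 .$$

**Theorem 3 (Random orders).**

*(a) There is an estimator based on $m$ independent uniform orders that, for every readout $f$, is unbiased and satisfies*

$$\mathrm{BrierEx}\le\frac Cm\min\Big\{E_{\rm tot},\ \eta_t(f)+\Big(\frac{\log 2K}{m}\Big)^{1/t}\Big\}.$$

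*(b) If $1\le m\le cK^t$, then $R^{\rm iid}\ge c\,m^{-1-1/t}$.*

*Idea.* For (a), fit a sparse surrogate on half the sample and use it as a control variate on the other half. For (b), a mean-zero precedence effect of small norm can imitate a constant on all the sampled orders.

Plain Monte Carlo has error $E_{\rm tot}/m$. Part (a) uses the same passes and does not need to know $\eta_t(f)$.

### 2.5 Boundaries

The minimax rate is not special to permutations.

**Corollary B (Boolean cube).** *Let $t\ge4$ and $1\le m\le cn^s$. The minimax mean squared error for estimating the mean of a polynomial $f:\{\pm1\}^n\to[0,1]$ of degree at most $t$, from $m$ exact adaptive evaluations, is $\Theta(m^{-1-1/s})$.*

Some restriction on slot dependence is necessary. Suppose $m\le K/2$. Divide the slots into $2m$ nearly equal groups, give each group an independent fair bit, and output the bit of the group containing item 1. Any method leaves at least $m$ bits unseen, and each has weight at least $1/(4m)$ in $\mu$. Its mean squared error is therefore at least $1/(64m)$. Unrestricted slot effects call for slot-balanced designs, which cancel them at $m=K$.

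## 3 Related Work

**Order averaging and designs.** Yuan and Yuan (2026) supply the setting, the loss and the pairwise precedence modes. Fitas (2026) studies the risk of balanced blocks of orders. Mitchell et al. (2022) develop quadrature on permutations, and Tahmasebi and Weber (2026) study the size of weighted averaging schemes over groups. Exactly balanced families are studied by Kuperberg, Lovett and Peled (2017) and Yuster (2020). Our question differs in optimizing over adaptive and nonlinear methods.

**Exact rules.** The exponent $\lfloor t/2\rfloor$ is familiar from binary sample spaces (Alon, Babai and Itai, 1986) and signed spherical designs (Dillon, 2025). Lemma 4 is an elementary counterpart for orders, used here as a subroutine. Our rank argument is of the type used by Welch (1974) and Alon (2009).

**Bounded low-degree functions.** On the cube, junta approximation goes back to Dinur et al. (2007), and summability of $L^1$ influences to Bačkurs and Bavarian (2014). Proposition 1 adapts these ideas to orders. The closest quantitative result we know is the learning theorem of Eskenazis and Ivanisvili (2022). Combined with a control variate, it gives error exponent $1+1/(t+1)$ on the cube, up to logarithms that involve the dimension. Corollary B gives the sharp exponent without logarithms.

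**Randomized integration.** Integrating an approximation exactly and sampling the remainder is classical (Bakhvalov, 1959). Leluc, Portier and Segers (2021) study sparse control variates. Heinrich (2024) proves that adaptivity can help in mean computation on mixed-norm spaces. Our search is in the spirit of adaptive junta testing and sparse recovery (Blais, 2009; Indyk, Price and Woodruff, 2011). Theorem 3(a) uses iterative hard thresholding (Blumensath and Davies, 2009).

## 4 Conclusion

For readers of fixed precedence order $t\ge4$ and budgets $m\le cK^{\lfloor t/2\rfloor}$, the minimax Brier excess is $\Theta(m^{-1-1/\lfloor t/2\rfloor})$. In this range, no choice of design improves the Monte Carlo exponent. Nonlinear post-processing of random orders improves it, and adaptive selection of orders reaches the optimum.

## Limitations

We report no experiments and do not claim that language models have small precedence order. A softmax of low-order logits need not have low order. Our constants grow quickly with $t$, so the results imply no gain on short multiple-choice lists.

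The method of Theorem 1 uses large signed weights. Its guarantee requires exact observations and exact membership in $\mathcal R_t$. Only Theorem 3(a) covers other readers.

Logarithmic gaps remain in Theorem 3 and at $t=3$ in Theorem 1. We do not determine the best rate for nonlinear estimators on structured, nonadaptive orders.

## Appendix A: Complete Proofs

### A.1 Setting and Notation

**Latent positions.** Let $U_1,\dots,U_K$ be independent and uniform on $[0,1]$. Sorting them gives a uniform order $\pi(U)$. Put $F(U)=f(\pi(U))$. We write $\|\cdot\|$ for the Euclidean norm and $\|F\|_2^2=\mathbb E\|F\|^2$.

The Hoeffding decomposition is the orthogonal sum $F=\sum_SF_S$, where

$$F_S=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,\mathbb E[F\mid U_A].$$

Each $F_S$ depends only on $U_S$ and has mean zero in each of those variables. If $f\in\mathcal R_t$, then $F_S=0$ for $|S|>t$. Define

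$$\mathrm{Inf}_i=\sum_{S\ni i}\|F_S\|_2^2,\qquad I(J)=\sum_{i\notin J}\mathrm{Inf}_i .$$

Orthogonality gives

$$\|F-\mathbb E[F\mid U_J]\|_2^2=\sum_{S\not\subseteq J}\|F_S\|_2^2\le I(J).\tag{1}$$

**Standard tools.** We use the following results.

- *Bernstein.* If a polynomial $p$ of degree at most $t$ satisfies $|p|\le1$ on $[-1,1]$, then $|p'(0)|\le t$.
- *Khintchine.* For independent signs $\epsilon_j$ and real $a_j$, we have $\mathbb E|\sum\epsilon_ja_j|\ge\|a\|/\sqrt2$. For Euclidean vectors $y_j$ and $p\ge2$, we have $(\mathbb E\|\sum\epsilon_jy_j\|^p)^{2/p}\le p\sum\|y_j\|^2$.
- *Hypercontractivity* (O'Donnell, 2014, Chapter 10). A multilinear polynomial $X$ of degree at most $t$ in independent copies of a fixed finitely supported variable satisfies $\mathbb EX^4\le C(\mathbb EX^2)^2$. The constant depends only on $t$ and that variable.
- *Dudley* (Vershynin, 2018, Chapter 8). For a standard Gaussian vector $\Xi$ and a finite set $T$ with covering numbers $\mathcal N(T,x)$,
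$$\mathbb E\max_{y\in T}|\langle\Xi,y\rangle|\le \max_{y\in T}\|y\|+C\int_0^\infty\sqrt{\log\mathcal N(T,x)}\,dx.$$
- *Talagrand* (Ledoux, 2001, Chapter 4). Let $Z$ be a function of independent variables. Suppose that for each $u$ there are $a_i(u)\ge0$ with $\sum a_i(u)^2\le\sigma^2$ and $Z(u)-Z(u')\le\sum_{i:u_i\ne u_i'}a_i(u)$ for all $u'$. Then $\Pr(|Z-\operatorname{med}Z|\ge x)\le4e^{-x^2/(4\sigma^2)}$.

### A.2 Auxiliary Lemmas

**Lemma 1 (A bounded orthonormal system).** *For each $|S|\le t$ there are at most $C$ orthonormal functions of $U_S$, bounded by $C$ and of mean zero in each variable, whose span contains every coordinate of $F_S$ for every $f\in\mathcal R_t$. In particular, $\|F_S(U)\|\le C\|F_S\|_2$ almost surely.*

*Proof.* On each of the $|S|!$ regions where the order of $U_S$ is fixed, every $\mathbb E[F\mid U_A]$ with $A\subseteq S$ is a polynomial of degree at most $t$. Hence so is $F_S$. Such piecewise polynomials with mean zero in each variable form a finite-dimensional space that depends only on $|S|$ and $t$. Choose an orthonormal basis. The last claim follows from Cauchy–Schwarz in each coordinate. ∎

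Fix a set $J$ of items. Let $U'$ equal $U$ on $J$ and be independently resampled elsewhere. For $z\in\{\pm1\}^K$, let $U_i^z$ be $U_i$ when $z_i=1$ and $U_i'$ otherwise. Define

$$G(z)=F(U^z),\qquad\beta_i=\mathbb E_z[z_iG(z)].$$

The slopes $\beta_i$ are random vectors determined by $(U,U')$.

**Lemma 2 (Slopes).** *Let $f\in\mathcal R_t$. Almost surely, $\sum_i\|\beta_i\|\le L:=\sqrt2\,t$. For $i\notin J$,*

$$\mathbb E\|\beta_i\|^2\ge2^{-t}\,\mathrm{Inf}_i,\qquad \mathbb E\|\beta_i\|^4\le C\,\mathrm{Inf}_i^2 .$$

*Proof.* *Summability.* Fix $U,U'$ and $\epsilon\in\{\pm1\}^d$. The function $\langle\epsilon,G\rangle$ has degree at most $t$. It is bounded by 1 because $G$ takes values in the simplex. Its multilinear extension is therefore bounded by 1 on $[-1,1]^K$.

Put $\zeta_i=\operatorname{sgn}\langle\epsilon,\beta_i\rangle$. Bernstein's inequality for $x\mapsto\langle\epsilon,G(x\zeta)\rangle$ gives $\sum_i|\langle\epsilon,\beta_i\rangle|\le t$. Average over $\epsilon$ and apply Khintchine's inequality.

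*Second moment.* We have $\beta_i=\sum_{S\ni i}\mathbb E_z[z_iF_S(U^z)]$. The term for $S$ averages $2^{|S\setminus J|}$ functions of the form $\pm F_S(U^z)$. All these functions are pairwise orthogonal, within one $S$ and across different $S$. Indeed, for any two of them, some variable occurs in exactly one. Thus

$$\mathbb E\|\beta_i\|^2=\sum_{S\ni i}2^{-|S\setminus J|}\|F_S\|_2^2\ge2^{-t}\,\mathrm{Inf}_i .$$

*Fourth moment.* Jensen's inequality gives $\mathbb E\|\beta_i\|^4\le\mathbb E\|\sum_{S\ni i}F_S\|^4$. Put $a_S=\|F_S\|_2$ and expand the right side. A term indexed by $S_1,\dots,S_4$ vanishes if some item lies in exactly one set. Every other term is at most $C\prod_ja_{S_j}$, by Lemma 1.

Let $\xi_1,\dots,\xi_K$ be independent, each equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. They have mean 0, variance 1, and third and fourth moments at least 1. Termwise comparison and hypercontractivity give

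$$\mathbb E\|\beta_i\|^4\le C\,\mathbb E\Big(\sum_{S\ni i}a_S\prod_{j\in S}\xi_j\Big)^4\le C\Big(\sum_{S\ni i}a_S^2\Big)^2.\qquad∎$$

**Lemma 3 (Nemirovski's maximal inequality).** *Let $Y_1,\dots,Y_M$ be independent copies of $Y=(Y^\alpha)_{\alpha\le N}$, where each $Y^\alpha\in\mathbb R^d$. Then*

$$\mathbb E\max_\alpha\Big\|\frac1M\sum_jY_j^\alpha-\mathbb EY^\alpha\Big\|^2\le\frac{C\log 2N}{M}\,\mathbb E\max_\alpha\|Y^\alpha\|^2 .$$

*Proof.* Symmetrization bounds the left side by $4M^{-2}\mathbb E\max_\alpha\|\sum_j\epsilon_jY_j^\alpha\|^2$. Condition on the $Y_j$ and bound the maximum by the $\ell_p$ norm over $\alpha$. By Jensen and Khintchine, the conditional expectation is at most $N^{2/p}p\sum_j\max_\alpha\|Y_j^\alpha\|^2$. Take $p=2+\log N$. ∎

**Lemma 4 (An exact rule).** *There is a weighted design with at most $(2s+1)!\,(2n)^s$ orders that returns the exact mean of every reader of order $t$ on $n$ items.*

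*Proof.* Write the items as $1,\dots,n$, and let gap $e$ lie between $e$ and $e+1$. For a set $W$ of gaps, put $y_e=\mathbf 1[e\notin W]$ and $y_0=1$. The number of maximal runs of consecutive gaps in $W$ is

$$r(W)=\sum_{e=1}^{n-1}y_{e-1}(1-y_e).$$

Expand the following product, using $y_e^2=y_e$:

$$\prod_{j=1}^s\Big(1-\frac{r(W)}j\Big)=\sum_Zc_Z\prod_{e\in Z}y_e=\sum_Zc_Z\,\mathbf 1[Z\cap W=\emptyset].\tag{2}$$

At most $(2n)^s$ sets $Z$ occur, and each has size at most $2s$. The expression equals 1 when $W=\emptyset$ and equals 0 when $1\le r(W)\le s$.

Cut the list at the gaps in $Z$. Let $A_Zf$ be the average of $f$ over all $(|Z|+1)!$ arrangements of the resulting intervals, each kept in increasing order. We claim that $\sum_Zc_ZA_Zf=\mu$.

By linearity, assume that $f$ depends only on the relative order of $x_1<\dots<x_q$, where $q\le t$. Let $W_a$ be the set of gaps between $x_a$ and $x_{a+1}$, and put $b_a=\mathbf 1[Z\cap W_a=\emptyset]$. Then $A_Zf=\phi(b_1,\dots,b_{q-1})$ for a multilinear polynomial $\phi$. Moreover $\phi(0)=\mu$, since items in distinct intervals receive a uniform relative order.

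A nonconstant monomial in the $b_a$ equals $\mathbf 1[Z\cap W=\emptyset]$, where $W$ is a nonempty union of some of the consecutive intervals $W_a$. As $q-1\le2s$, this union has at most $s$ runs. By (2), only the constant term $\phi(0)$ survives. ∎

For disjoint sets of items $A_1,\dots,A_r$, define the *chain features*

$$\chi_{\mathbf i}(\pi)=\mathbf 1[i_1,\dots,i_r\text{ appear in this order}],\qquad\mathbf i\in A_1\times\dots\times A_r .$$

**Lemma 5 (Chain features).** *For $r\ge2$ there is $\gamma_r>0$ such that $\mathbb E\langle Q,\chi\rangle^2\ge\gamma_r\|Q\|^2$ for every array $Q$. If $Q$ sums to zero along each axis, then equality holds and $\mathbb E\langle Q,\chi\rangle=0$.*

*Proof.* Let $\gamma_r$ be the squared norm of the top Hoeffding component of $\mathbf 1[u_1<\dots<u_r]$. Take $1/3<u_1<\dots<u_r<2/3$, take $u_j'>2/3$ for $j<r$, and take $u_r'<1/3$. Replacing any nonempty set of the $u_j$ by the $u_j'$ destroys monotonicity. So the $r$-fold mixed difference equals 1 on a set of positive measure. That difference annihilates all lower components, so $\gamma_r>0$.

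Different $\mathbf i$ have top components on different sets. They contribute exactly $\gamma_r\|Q\|^2$, orthogonally to all lower components. If the axis sums vanish, all lower components cancel, including the constant. ∎

A *grid family* is a vector $\Phi(\pi)\in\{0,1\}^N$ indexed by a product of at most $t$ sets of items. The sets may overlap, and each has size $k$, except for at most one singleton. Each entry depends only on the relative order of the items in its index.

Let $\Xi$ be a standard Gaussian vector in a subspace of $\mathbb R^N$. Let $\xi$ be either zero or an independent standard normal variable. Put

$$X(\pi)=\xi+\langle\Xi,\Phi(\pi)\rangle,\qquad f_X=\big(\tfrac12+\lambda X,\ \tfrac12-\lambda X,\ 0,\dots,0\big),\qquad\lambda=\frac c{\sqrt{Nk}} .$$

To run a method on $f_X$, extend it arbitrarily to answers that no member of $\mathcal R_t$ could give. Its *transcript* consists of its random choices and all its queries and answers.

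**Lemma 6 (Gaussian readers).** *Given the transcript, $\mathbb E_\pi X$ is Gaussian. Its variance is the squared distance from the functional $\mathbb E_\pi X$ to the span of the observed functionals $X(\pi_j)$, all viewed as linear functionals of the Gaussian parameters. If this variance is at least $\sigma^2$ with probability at least $0.98$, then*

$$\sup_{f\in\mathcal R_t}\mathrm{BrierEx}\ge\frac{c\,\sigma^2}{Nk}.$$

*Proof.* Each query is determined by the earlier transcript and reveals one linear functional. The first two claims follow by induction from Gaussian conditioning.

Only $n\le tk$ items affect $\Phi$. For an integer $q\le n$, cut their order into $q$ consecutive blocks of size at most $2n/q$, and record each item's block. There are at most $q^n$ records.

Two orders with the same record can differ only in entries whose index has two distinct items in one block. For any pair of index coordinates, at least one ranges over $k$ items. So these entries form a fraction at most $t^2\cdot2n/(qk)\le C/q$. Hence the range of $\Phi$ is covered by $q^n$ balls of radius $C\sqrt{N/q}$. This also holds for $q>n$, since then $n!\le q^n$.

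Projection onto the subspace of $\Xi$ only shrinks distances. Dudley's inequality therefore gives $\mathbb E\max_\pi|X(\pi)|\le C\sqrt{Nk}$. With a small enough constant in $\lambda$, we obtain $\Pr(f_X\in\mathcal R_t)\ge0.99$.

A Gaussian variable of variance at least $\sigma^2$ lies at distance at least $\sigma/2$ from any fixed number with probability greater than $0.6$. So, with probability at least $0.98\cdot0.6-0.01>1/2$, the reader is in $\mathcal R_t$ and the method errs by at least $\lambda\sigma/2$. Averaging proves the claim. ∎

### A.3 Proposition 1: Few Items Matter

We first prove that, for every $f\in\mathcal R_t$ and nonempty $J$,

$$V(J)\le I(J)+C/|J|.\tag{3}$$

By (1) and the law of total variance, it suffices to bound the variance of $\mathbb E[F\mid U_J]$ given the relative order of $J$. Fix that order and put $a=|J|+1$. We may assume $a\ge2t$, since $V(J)\le1$.

The points $U_J$ divide $[0,1]$ into $a$ gaps. Their lengths $P$ are uniform on the simplex $\Delta^{a-1}$. Each remaining item falls independently in gap $j$ with probability $P_j$, and items in a common gap are ordered uniformly. Thus $\mathbb E[F\mid U_J]=p(P)$ for a polynomial $p$ of degree at most $t$. At every point of the simplex, $p$ is an average of values of $f$, so $\|p\|\le1$ there.

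Homogenize $p$ to degree $t$, and let $\Lambda$ be the associated symmetric multilinear map. Polarization gives

$$\Lambda(e_{j_1},\dots,e_{j_t})=\frac1{t!}\sum_{\emptyset\ne T\subseteq[t]}(-1)^{t-|T|}|T|^t\,p\Big(\frac1{|T|}\sum_{l\in T}e_{j_l}\Big).$$

These values have norm at most $C$. Also, $p(P)$ is their mean when $j_1,\dots,j_t$ are drawn independently from $P$.

The variance of $p(P)$ is therefore the difference of two expectations of one bounded function of $2t$ gaps. In the first, both groups of $t$ gaps use the same $P$. In the second, they use independent copies. Both laws give each tuple of distinct gaps probability at least $1/[a(a+1)\cdots(a+2t-1)]$. So they share mass at least

$$\prod_{j=0}^{2t-1}\frac{a-j}{a+j}\ge1-\frac{4t^2}a .$$

The variance is at most $C/a$, which proves (3).

Next, apply Lemma 2 with $J=\emptyset$. Hölder's inequality gives

$$\mathbb E\|\beta_i\|\ge\frac{(\mathbb E\|\beta_i\|^2)^{3/2}}{(\mathbb E\|\beta_i\|^4)^{1/2}}\ge c\sqrt{\mathrm{Inf}_i}$$

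whenever $\mathrm{Inf}_i>0$. Summing yields $\sum_i\sqrt{\mathrm{Inf}_i}\le C$.

For $k<K$, let $J$ consist of the $k$ items of largest influence. Every other item has $\sqrt{\mathrm{Inf}_i}\le C/k$, so $I(J)\le C/k$. Now apply (3). For $k\ge K$, take all the items. ∎

### A.4 Theorem 1: The Minimax Rate

**Step 1: Finding the items.** Let $k$ be a power of two. We show that $Ck\log 2K$ passes produce a random set $J$ with

$$|J|\le Ck,\qquad\mathbb EV(J)\le C/k.\tag{4}$$

A *round of size $\ell$* starts from the current set $J$. Draw $U,U'$ as in Lemma 2, and draw $M=\lceil\ell\log 2K\rceil$ independent sign vectors $z^1,\dots,z^M$. With $2M$ passes, compute

$$\tilde\beta_i=\frac1M\sum_{j=1}^Mz_i^j\,\frac{G(z^j)-G(-z^j)}2 .$$

Form $J'$ by adding the $\ell$ items outside $J$ with largest $\|\tilde\beta_i\|$. If fewer remain, add them all.

Condition on $J$. Write $I=I(J)$ and $\delta=\max_i\|\tilde\beta_i-\beta_i\|$. Given $U,U'$, each $\tilde\beta_i$ is unbiased for $\beta_i$. Also, $U^z$ and $U^{-z}$ are conditionally independent given $U_J$. So (1) gives $\mathbb E\|G(z)-G(-z)\|^2\le2I$, and Lemma 3 gives

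$$\mathbb E\delta^2\le CI/\ell.$$

If $i\notin J'$, then $\|\beta_i\|\le\|\beta_j\|+2\delta$ for each of the $\ell$ selected items $j$. By Lemma 2, this implies $\|\beta_i\|\le L/\ell+2\delta$. Using summability once more,

$$\mathbb E\sum_{i\notin J'}\|\beta_i\|^2\le L\,\mathbb E(L/\ell+2\delta)\le\frac C\ell+C\sqrt{I/\ell}.$$

Let $p_i$ be the probability that $i$ is selected. The expected decrease in influence is $\Delta=\sum_{i\notin J}p_i\mathrm{Inf}_i=I-\mathbb EI(J')$. The fourth-moment bound and two uses of Cauchy–Schwarz give

$$\mathbb E\sum_{i\in J'\setminus J}\|\beta_i\|^2\le C\sum_{i\notin J}\sqrt{p_i}\,\mathrm{Inf}_i\le C\sqrt{I\Delta}.$$

Add the last two displays and use the second-moment bound:

$$2^{-t}I\le C\sqrt{I\Delta}+C\sqrt{I/\ell}+C/\ell .$$

The arithmetic–geometric mean inequality turns this into $I\le C(\Delta+1/\ell)$. Equivalently,

$$\mathbb EI(J')\le(1-c)\,I(J)+1/\ell.$$

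Choose a constant $r$ with $(1-c)^r\le1/4$. Starting from $J=\emptyset$, run $r$ rounds at each size $\ell=1,2,4,\dots,k$. Let $x_j$ be the expected remaining influence after size $2^j$. Then

$$x_j\le x_{j-1}/4+r2^{-j},\qquad x_{-1}=I(\emptyset)\le t.$$

Hence $x_j\le C2^{-j}$. The final set has at most $2rk$ items. It either has at least $k$ items or contains every item. In both cases (4) follows, using (3) in the first.

**Step 2: Integrating a surrogate.** Cut an order just before each member of $J$. Let $\rho$ be the relative order of $J$. Let $b$ record the initial segment and the string of other items that follows each member of $J$.

The map $\pi\mapsto(\rho,b)$ is a bijection onto a Cartesian product. So for uniform $\pi$, the variables $\rho$ and $b$ are independent and uniform.

For fixed $b$, the relative order of any $t$ items is determined by the relative order of the members of $J$ heading their blocks. The initial segment always comes first. Thus $\rho\mapsto f(\rho,b)$ has precedence order at most $t$.

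Draw a uniform $b_0$. Lemma 4 computes $\mu_0=\mathbb E_\rho f(\rho,b_0)$ exactly in $Ck^s$ passes.

**Step 3: Correcting.** Draw $M'$ independent uniform pairs $(\rho_j,b_j)$ and return

$$\hat\mu=\mu_0+\frac1{M'}\sum_{j=1}^{M'}\big[f(\rho_j,b_j)-f(\rho_j,b_0)\big].$$

Given $J$ and $b_0$, this is unbiased and its summands are independent. Given only $J$, the two terms in a summand are conditionally independent copies given $\rho_j$. Their mean squared difference is therefore $2V(J)$. By (4),

$$\mathrm{BrierEx}\le\frac{2\,\mathbb EV(J)}{M'}\le\frac C{kM'}.\tag{5}$$

The three steps use at most $C(k\log 2K+k^s)+2M'$ passes.

**Step 4: Removing the dependence on $K$.** Suppose $K>B:=m^6$. Assign the items independently and uniformly to $B$ buckets, and order each bucket using one independent uniform order of all items. Arranging the buckets according to $\sigma\in S_B$ defines a reader $f^*(\sigma)$ of order $t$ on $B$ items. Let $\mu^*$ be its mean.

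For each fixed $\sigma$, the resulting list is uniform by symmetry among the items. Hence $\mathbb E\mu^*=\mu$.

By Proposition 1, some set $A$ of at most $m^2$ items has $V(A)\le C/m^2$. Put $g=\mathbb E[f\mid\pi|_A]$. Jensen's inequality gives $\mathbb E\|\mathbb E_\sigma(f-g)\|^2\le V(A)$. Moreover, $\mathbb E_\sigma g=\mu$ whenever the items of $A$ occupy distinct buckets. This fails with probability at most $m^4/B=m^{-2}$, and $g$ is bounded. Consequently,

$$\mathbb E\|\mu^*-\mu\|^2\le C/m^2 .$$

Running Steps 1–3 on $f^*$ preserves unbiasedness and adds at most $C/m^2$ to (5). In all cases, then, the pass count is at most $C(k\log 2m+k^s)+2M'$.

Take $M'=\lfloor m/4\rfloor$, and let $k$ be the largest power of two that fits the remaining budget. Then $k\ge cm^{1/s}$ if $s\ge2$, and $k\ge cm/\log 2m$ if $s=1$. This proves the upper bounds for large $m$. For bounded $m$, one random order suffices.

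**The lower bound.** Put $k=\lceil(2m)^{1/s}\rceil$ and $D=k^s$, so that $2m\le D\le Cm$. Define $v(\pi)\in\{0,1\}^D$ as follows.

- If $s\ge2$, use the chain features on $s$ sets of size $k$.
- If $s=1$, use the chain features on one singleton and one set of size $k$.

The assumption $m\le cK^s$ provides enough items. In both cases $\Phi=vv^\top$ is a grid family with $N=D^2$.

By Lemma 5, $\Gamma=\mathbb E\,vv^\top$ has least eigenvalue at least $c$. A matrix $W$ of rank at most $m$ has a kernel of dimension at least $D/2$. Applying $\Gamma-W$ to an orthonormal basis of that kernel gives

$$\|\Gamma-W\|_F^2\ge cD.\tag{6}$$

Use Lemma 6 with $\xi=0$ and with $\Xi$ standard Gaussian in all of $\mathbb R^N$. Whatever orders the method chooses, every linear combination of the $\Phi(\pi_j)$ has rank at most $m$. By (6), the conditional variance of $\mathbb E_\pi X=\langle\Xi,\Gamma\rangle$ is always at least $cD$. Therefore

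$$R^{\rm all}\ge\frac{cD}{D^2k}\ge c\,m^{-1-1/s}.\qquad∎$$

### A.5 Theorem 2: Weighted Designs

The average of $m$ independent uniform orders has error $E_{\rm tot}/m\le1/m$.

For the lower bound, take $v$, $\Gamma$ and $D$ as above. Consider the $D^2$ one-hot readers

$$(v_av_b,\ 1-v_av_b,\ 0,\dots,0).$$

Each depends on at most $t$ items. A design's estimates of their first coordinates form the matrix $W=\sum_jw_jv(\pi_j)v(\pi_j)^\top$, which has rank at most $m$. By (6), their squared errors sum to at least $cD$ in every realization. Some reader therefore has expected squared error at least $c/D\ge c/m$. ∎

### A.6 Theorem 3: Random Orders

**Proof of (a).** Give each observed order latent positions by sorting $K$ fresh uniform variables and assigning them in that order. This produces independent samples of $(U,F(U))$.

Let $(\varphi_\alpha)$ be the union of the systems in Lemma 1, including the constant function. It is orthonormal, is bounded by $C$, and has at most $CK^t$ members. Put $\theta_\alpha=\mathbb E[F\varphi_\alpha]$. Let $e_N$ be the least squared $L^2$ error of an approximation to $F$ that uses at most $N$ members.

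Let $g\in\mathcal R_t$ attain $\eta_t(f)$. By Proposition 1, conditioning $g$ on the latent positions of some $k$ items approximates it with squared error at most $C/k$. This approximation uses at most $Ck^t$ members. Using the constant function alone is also allowed. So for all $N\ge1$,

$$e_N\le\min\{E_{\rm tot},\ 2\eta_t(f)+CN^{-1/t}\}.\tag{7}$$

Suppose we have a fit $h=\sum h_\alpha\varphi_\alpha$. From $M$ fresh samples, form the unbiased estimates

$$\tilde\theta_\alpha=h_\alpha+\frac1M\sum_j(F-h)(U^{(j)})\,\varphi_\alpha(U^{(j)}).$$

By Lemma 3, $\delta=\max_\alpha\|\tilde\theta_\alpha-\theta_\alpha\|$ satisfies

$$\mathbb E\delta^2\le\frac{C\log 2K}{M}\|F-h\|_2^2.$$

Let $T$ index the $N$ largest estimated coefficients, and let $T^*$ index the $N$ largest true ones. If the system has fewer than $N$ members, both sets contain them all. Put $h'=\sum_{\alpha\in T}\tilde\theta_\alpha\varphi_\alpha$.

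Pair each $\alpha\in T^*\setminus T$ with a distinct $\alpha'\in T\setminus T^*$. Then $\|\theta_\alpha\|\le\|\theta_{\alpha'}\|+2\delta$, so $\|\theta_\alpha\|^2\le2\|\theta_{\alpha'}\|^2+8\delta^2$. It follows that

$$\begin{aligned}
\|F-h'\|_2^2&=e_N+\sum_{T^*\setminus T}\|\theta_\alpha\|^2-\sum_{T\setminus T^*}\|\theta_\alpha\|^2+\sum_T\|\tilde\theta_\alpha-\theta_\alpha\|^2\\
&\le2e_N+9N\delta^2 .
\end{aligned}$$

With $M=\lceil CN\log 2K\rceil$, this yields

$$\mathbb E\|F-h'\|_2^2\le2e_N+\tfrac14\|F-h\|_2^2.\tag{8}$$

Start with the constant fit given by one observation. Its expected squared error is $2E_{\rm tot}$. Apply the update for $N=1,2,4,\dots$, stopping before more than half the sample is used. Summing the geometric recursion (8) with (7), the final fit satisfies

$$\mathbb E\|F-h\|_2^2\le C\min\Big\{E_{\rm tot},\ \eta_t(f)+\Big(\frac{\log 2K}m\Big)^{1/t}\Big\}.$$

If no update fits the budget, then $m\le C\log 2K$ and the initial fit already satisfies this bound.

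Return the constant coefficient of $h$ plus the mean of $F-h$ over the unused samples. Given $h$, this estimator is unbiased and has variance at most $2\|F-h\|_2^2/m$. For $m=1$, return the single observation. ∎

**Proof of (b).** Choose an integer $k\le Cm^{1/t}$, larger than a suitable constant, with $(k-1)^t\ge2m$. Let $\Phi$ be the chain features on $t$ sets of size $k$, so that $N=k^t$. The assumption $m\le cK^t$ provides enough items.

Let $H$ be the space of arrays that sum to zero along each axis. It has dimension $(k-1)^t$. Let $\Psi$ be the projection of $\Phi$ onto $H$. By Lemma 5, $\Psi$ has mean zero and covariance $\gamma_t$ times the identity on $H$.

*The samples stay far from one another's span.* Fix a subspace $W\subseteq H$ of dimension at most $m$, and put $Z=\operatorname{dist}(\Psi,W)$. Then

$$\mathbb EZ^2=\gamma_t(\dim H-\dim W)\ge cN.$$

Also, $Z$ is the maximum of $\langle Q,\Phi\rangle$ over unit vectors $Q\in H\cap W^\perp$. Let $Q$ attain this maximum at latent positions $u$, and put $a_i(u)=\sum_{\mathbf i\ni i}|Q_{\mathbf i}|$. These numbers satisfy the hypothesis of Talagrand's inequality. By Cauchy–Schwarz,

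$$\sum_ia_i(u)^2\le k^{t-1}\sum_i\sum_{\mathbf i\ni i}Q_{\mathbf i}^2=tN/k.$$

For large $k$, the median of $Z$ is consequently at least $c\sqrt N$. Hence $\Pr(Z^2<c_1N)\le4e^{-ck}$ for some constant $c_1>0$.

Write $\Psi_j=\Psi(\pi_j)$, and let $y_j$ be its component orthogonal to $\Psi_1,\dots,\Psi_{j-1}$. Since $m\le k^t$, a union bound shows that all $\|y_j\|^2\ge c_1N$ with probability at least $0.99$.

*A short vector imitates the constant.* Put $Q_0=0$ and

$$Q_j=Q_{j-1}+\frac{1-\langle Q_{j-1},\Psi_j\rangle}{\|y_j\|^2}\,y_j,$$

freezing the sequence at the first $j$ with $\|y_j\|^2<c_1N$. The increments are orthogonal, and $\Psi_j$ is independent of $Q_{j-1}$. Therefore

$$\mathbb E\|Q_j\|^2\le\mathbb E\|Q_{j-1}\|^2+\frac{1+\gamma_t\mathbb E\|Q_{j-1}\|^2}{c_1N}.$$

As $m\le N$, this gives $\mathbb E\|Q_m\|^2\le C$. By Markov's inequality, with probability at least $0.98$ we have both $\|Q_m\|^2\le C$ and $\langle Q_m,\Psi_j\rangle=1$ for every $j$.

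*Conclusion.* Use Lemma 6 with $\xi$ standard normal and $\Xi$ standard Gaussian in $H$. Then $\mathbb E_\pi X=\xi$. On the event above, the vector $(1,-Q_m)$ is orthogonal to every observed functional $(1,\Psi_j)$. The conditional variance of $\xi$ is thus at least $1/(1+\|Q_m\|^2)\ge c$. Hence

$$R^{\rm iid}\ge\frac c{Nk}\ge c\,m^{-1-1/t}.\qquad∎$$

### A.7 Corollaries A and B

**Corollary A.** Solve the bounds of Theorems 1 and 2 for $m$, taking $K$ large for the lower bounds. Since $s\ge2$, the budget $m=K$ satisfies $m\le cK^s$ for large $K$. ∎

**Corollary B.** Apply the argument of Section A.4 to the readout $(f,1-f)$, with $U$ now uniform on $\{\pm1\}^n$. Lemma 1 holds with the Fourier characters, so Lemma 2 holds unchanged. Define $V(J)$ by conditioning on $U_J$. Then (1) replaces (3), and Proposition 1 and Step 1 follow.

In Lemma 4, give each interval one independent uniform sign instead of rearranging the intervals. The same proof gives an exact rule with $O(|J|^s)$ evaluations. In Steps 2 and 3, take $\rho=U_J$ and $b=U_{J^c}$.

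In Step 4, substitute $x_i=\tau_i\sigma_{h(i)}$, where the $\tau_i$ are independent signs and $h(i)$ is the bucket of $i$. This preserves the degree bound and boundedness. The point $x$ is uniform for each fixed $\sigma$. It is also uniform on $A$ as $\sigma$ varies, whenever $h$ is injective on $A$. The upper bound follows.

For the lower bound, take $s$ disjoint sets of $k=\lceil(2m)^{1/s}\rceil$ variables. Let $v$ list the $D=k^s$ monomials with one variable from each set. Then $\Gamma$ is the identity, so (6) holds. A union bound over the $2^{sk}$ relevant inputs gives $\mathbb E\max|\langle\Xi,vv^\top\rangle|\le CD\sqrt k$, which replaces the covering argument in Lemma 6. The error is again at least $c/(Dk)\ge cm^{-1-1/s}$. ∎
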